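# Near-Tight Space and Probe Tradeoffs for Density Estimation with LSHable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Backurs, Indyk and Wagner (2019) used locality-sensitive hashing to estimate kernel densities of value at least $\tau$ within relative error $\epsilon$. They store $O(1/(\tau\epsilon^2))$ hashes next to the dataset and read $O(1/(\sqrt\tau\epsilon^2))$ data points per query. We study how far these costs can be reduced, allowing arbitrary encodings and unlimited computation.

For kernels that equal a hash collision probability, we determine the worst-case tradeoff up to the word size, for all small $\tau,\epsilon$ and any number $R\le c/(\epsilon\sqrt\tau)$ of points read. The storage overhead is $\frac1{\tau\epsilon^2(1+\tau R)}$, and a query probes $\frac1{\tau\epsilon^2R}$ words of it. The lower bounds are unconditional and hold for the Hamming kernel in high dimension. One data structure attains both.

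For the Laplacian kernel, this data structure has query time $O(d/(\epsilon\sqrt\tau))$, and we show that its number of memory accesses has near-optimal dependence on $\epsilon$. If the collision probability may be off by a constant factor, then nearly $1/\epsilon^2$ accesses can be necessary.

## 1 Introduction

Given a kernel $k:\mathbb R^d\times\mathbb R^d\to[0,1]$ and a dataset $X$ of $n$ points, the kernel density of a query $y$ is

$$\mathrm{KDE}_X(y)=\frac1n\sum_{x\in X}k(x,y).$$

The task is to preprocess $X$ so that this value can be approximated within a factor $1\pm\epsilon$ whenever it is at least $\tau$. Throughout, we write

$$s=\frac1{\tau\epsilon^2}.$$

Averaging over $O(s)$ random data points suffices. Charikar and Siminelakis [CS17] showed that $O(1/(\sqrt\tau\epsilon^2))$ points are enough if they are selected by a locality-sensitive hash (LSH) whose collision probability is within a constant factor $M$ of $\sqrt k$. Backurs, Indyk and Wagner [BIW19] obtained the same query time with only $O(s)$ stored hashes.

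The experiments of [BIW19] measure two costs: the number of data points a query examines, and the storage used in addition to the dataset. The second cost is not controlled by lower bounds on sample size or sketch size. The dataset remains available at query time, and a single point may contain more bits than all the hash tables together. How much overhead is necessary when a query may read $R$ whole points of its choice?

**Our results.** An $(S,P,R)$-*index* stores $S$ bits next to the dataset, in words of $w$ bits. A query adaptively probes $P$ of these words and reads $R$ data points. Computation is free (Definition 5).

A kernel is *LSHable* if $k(x,y)=\Pr_h[h(x)=h(y)]$ for some distribution of hash functions. This class contains the Laplacian kernel, and every kernel that satisfies the hypothesis of [BIW19] with $M=1$. It also contains the *Hamming kernel* $k(x,y)=\frac1d|\{l:x_l=y_l\}|$. Below, $c>0$ is a sufficiently small absolute constant.

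**Theorem 1.** *Let $\tau,\epsilon\le c$ and $1\le R\le c/(\epsilon\sqrt\tau)$. For some $n=O(R)$ and $d=O(s/R)$, every $(S,P,R)$-index for the Hamming kernel satisfies*

$$S=\Omega\Big(\frac{s}{1+\tau R}\Big)\qquad\text{and}\qquad Pw=\Omega\Big(\frac sR\Big).$$

Within this range, reading up to $1/\tau$ points still leaves an overhead of $\Omega(s)$ bits. The theorem also gives $R+Pw=\Omega(1/(\epsilon\sqrt\tau))$. Both of its bounds are attained simultaneously, up to the word size.

**Theorem 2.** *Suppose $|\Pr_{h\sim H}[h(x)=h(y)]-k(x,y)|\le\epsilon\tau/5$ for all $x,y$. Let $T_H$ and $T_k$ be the times to evaluate a hash function and the kernel. For every $1\le R\le\lceil1/(\epsilon\sqrt\tau)\rceil$ there is a KDE data structure such that:*

- *Preprocessing takes expected time $O(sT_H)$.*
- *It retains $R$ data points and $O(s/(1+\tau R))$ words of $O(\log(ns))$ bits, besides the descriptions of its $O(s/R)$ hash functions.*
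- *A query reads the $R$ points, probes $O(s/R)$ words, and takes time $O(R\,T_k+(s/R)\,T_H)$.*

The largest choice of $R$ gives query time $O((T_k+T_H)/(\epsilon\sqrt\tau))$. For $M=1$, this improves Theorem 1 of [BIW19] by a factor of $1/\epsilon$, with no increase in space or preprocessing time.

The next two results show that the number of memory accesses has near-optimal dependence on $\epsilon$ already for the kernels studied in [BIW19], and that the improvement fails for any fixed $M>1$.

**Theorem 3.** *Let $\tau,\epsilon\le c$ and $1\le R\le c/\epsilon$. For some $n=O(R/\tau)$ and $d=O(1/(\epsilon^2R))$, every $(S,P,R)$-index for the Laplacian or the Exponential kernel has $S=\Omega(s/R)$ and $Pw=\Omega(1/(\epsilon^2R))$.*

**Theorem 4.** *Let $1<M\le2$, $\tau\le c$ and $\epsilon\le c(M-1)$. For some $n=O(s)$ and $d=O(1/\epsilon^2)$, there is a $(\frac12,M)$-LSHable kernel (Definition 6) for which every $(S,P,R)$-index has $(P+R)w=\Omega((M-1)^2/\epsilon^2)$. If moreover $Rw\le c(M-1)^2/\epsilon^2$, then $S=\Omega((M-1)^2s)$.*

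Table 1: Upper and lower bounds, omitting constants and factors of the word size. Here $s=1/(\tau\epsilon^2)$.

| Result | Kernel | Points read | Words probed | Overhead |
|---|---|---|---|---|
| [BIW19], upper | $(\frac12,O(1))$-LSHable | $s\sqrt\tau$ | $s\sqrt\tau$ | $s$ |
| Theorem 2, upper | LSHable | $R\le\sqrt s$ | $s/R$ | $s/(1+\tau R)$ |
| Theorem 1, lower | Hamming | $R\le c\sqrt s$ | $s/R$ | $s/(1+\tau R)$ |
| Theorem 3, lower | Laplacian, Exponential | $R\le c/\epsilon$ | $1/(\epsilon^2R)$ | $s/R$ |

Our lower bounds count memory accesses, and do not show that each access must cost time $d$. We also do not determine the full tradeoff for the Laplacian kernel on its own. Appendix E shows that it differs from that of the Hamming kernel. For $R\le c/\epsilon$, the optimal Laplacian overhead lies between $s/R$ and $s/\max\{\sqrt R,\tau R\}$, up to logarithmic factors.

**Our techniques.** We choose a random dataset whose density fluctuates by a large constant times $\epsilon\tau$, and show that an inexpensive index cannot track the fluctuation.

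The usual reduction to communication complexity would charge $d$ bits for each point read, which is too much. Instead, we reveal all points except a random subset of those the query did not read. Conditioning on this subset costs only $R$ bits of entropy, however large the points are. Afterwards, the query and the hidden points are independent, and both have nearly full entropy. A martingale argument shows that such distributions keep their variance in many directions. We apply it once to the data and once to the query, and conclude that a constant fraction of the density's variance remains.

The data structure starts with a random sample of only $R$ points, and uses $L$ hash tables to estimate the *error* of that sample. The two averaging effects multiply. The variance is $O(\mathrm{KDE}_X(y)/(RL))$, so $RL=O(s)$ suffices.

### 1.1 Related work

Charikar, Kapralov, Nouri and Siminelakis [CKNS20] improved the exponent of $1/\tau$ for radial kernels, for example to $0.1$ for the Exponential kernel, while keeping the factor $1/\epsilon^2$. Coresets give query time about $\mathrm{poly}(d)/(\epsilon\tau)$ [PT20]. Theorem 2 improves on both approaches when $\epsilon\ll\sqrt\tau\ll1$. Charikar, Kapralov and Waingarten [CKW24] obtained linear dependence on $1/\epsilon$ for polynomially decaying kernels, and asked for query time $\mathrm{poly}(d)/(\epsilon\tau^{0.99})$ for the Gaussian kernel. We obtain such a bound for the Laplacian and Exponential kernels, but not for the Gaussian.

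Our estimator uses control variates. It combines LSH counters [CS20], CountSketch [CCF02], and the independent subsampling of tables from [BIW19]. The same product structure of the variance underlies the debiasing protocol of Gopalan, Meka, Raghavendra, Singhal and Wigderson [GMR+25] for two-party estimation with additive error. They also prove product-form communication lower bounds by bounding variance on large rectangles.

Known KDE lower bounds include those for a single probe [CS17], for coresets [PT20], and for total streaming space [CFI+26]. With no point reads, our hard instances are close to Gap-Hamming [CR12, Vid12, She12] and to intersection size estimation [PSW14]. Our use of anticoncentration on rectangles follows the Gap-Hamming literature. The new content of Theorems 1 and 3 is the tradeoff with $R$.

Our model is that of systematic data structures [GM07, CKL18], with whole points as the unit of access. We simulate probes by communication as in [MNSW98], and the random hidden subset is a form of cell sampling [PTW10].

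## 2 Preliminaries

**Indexes.** Fix $k,n,d,\tau$ and $\epsilon$. Datasets are sequences and may contain repetitions.

**Definition 5.** *An $(S,P,R)$-index with word size $w\ge\log_2n$ consists of two computationally unbounded algorithms with free shared randomness.*

- *Preprocessing maps $X=(x_1,\dots,x_n)$ to $S$ bits, arranged in at most $2^w$ words of $w$ bits.*
- *The query algorithm receives $y$, and adaptively reads at most $P$ words and at most $R$ points $x_i$.*

*For all $X,y$ with $\mathrm{KDE}_X(y)\ge\tau$, the output must lie in $(1\pm\epsilon)\mathrm{KDE}_X(y)$ with probability at least $2/3$.*

**LSHable kernels.** The second notion below is the hypothesis of [BIW19].

**Definition 6.** *For a distribution $H$ of hash functions, let $p(x,y)=\Pr_{h\sim H}[h(x)=h(y)]$. The kernel $k$ is LSHable if $p=k$ for some $H$. It is $(\frac12,M)$-LSHable if $M^{-1}\sqrt k\le p\le M\sqrt k$ for some $H$.*

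A $(\frac12,1)$-LSHable kernel is LSHable, by concatenating two independent hashes. The Hamming kernel is LSHable, by returning a random coordinate. The Laplacian and Exponential kernels are $e^{-\|x-y\|_1/\sigma}$ and $e^{-\|x-y\|_2/\sigma}$. We scale so that $\sigma=1$.

**Notation.** Let $E_r=\{\pm e_1,\dots,\pm e_r\}\subset\mathbb R^r$. We regard elements of $E_r^N$ as vectors in $\mathbb R^{rN}$. The *deficiency* of a random element of a finite set $\Omega$ is $\ln|\Omega|$ minus its entropy in nats. By subadditivity of entropy, the deficiencies of the components of a tuple sum to at most the deficiency of the tuple.

## 3 The Hard Instance

All our lower bounds come from one game. Its parameters are positive integers $g,\kappa,m,r,b$, and we set

$$q=\kappa r,\qquad\lambda=bm/r.$$

Partition $E_q$ into the $\kappa$ parts $E^{(u)}=\{\pm e_j:(u-1)r<j\le ur\}$. All inputs are independent and uniform:

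- Bob holds $g$ clusters of points. Cluster $a$ consists of points $x_{a,u,i}\in(E^{(u)})^b$, for $u\in[\kappa]$ and $i\in[m]$.
- Alice holds $z=(z_1,\dots,z_g)$, with each $z_a\in E_q^b$.

For every $a$, Alice wants to estimate

$$F_a=\sum_{u,i}\langle x_{a,u,i},z_a\rangle.$$

Given $z_a$, this is a sum of $bm$ independent symmetric $\{0,\pm1\}$-valued variables, each of variance $1/r$. Hence $\mathbb EF_a^2=\lambda$ and $\mathbb EF_a^4\le\lambda+3\lambda^2$.

The players share random bits and communicate on a fixed schedule. In total Alice sends $A$ bits and Bob sends $B$ bits. At any time, Alice may also inspect points of her choice, up to $gR$ in total. Inspections cost no communication, and Bob is not told about them.

**Proposition 7.** *Let $\gamma=2^{-12}$, $\lambda\ge1$ and $0\le R\le\kappa m/2$. Suppose Alice's outputs satisfy $\Pr[|\tilde F_a-F_a|>\gamma\sqrt\lambda]\le\gamma^2$ for every $a$. Then*

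$$\frac{4A}{gb}+\frac{B}{g\kappa b}+\frac{5R}{b}\ \ge\ \frac1{128}.\tag{1}$$

The proof is in Appendix A.

**Example.** Let $g=r=1$. The sum of Bob's points is a table of $\kappa b$ signed counts, and $F_1$ is a signed sum of $b$ of them. Bob can send the whole table, or Alice can name the $b$ entries she needs. Up to logarithmic factors, these strategies match the second and first terms of (1). Inspecting half the points leaves a fluctuation of the same order as before. The proposition says that, when $R\ll b$, no combination of these strategies does substantially better.

**From indexes to protocols.** Taking the median of constantly many copies reduces the failure probability of an index to $\gamma^2/8$, and changes its parameters by constant factors. We assume this has been done in all our reductions.

Suppose Bob builds an index on his points, and Alice reads points by inspection. She can then run her queries in either of two ways:

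- **(a)** Bob sends the index. Then $A=0$ and $B=S$.
- **(b)** Alice sends the address of each probe, and Bob returns the word. Each query adds $Pw$ to both $A$ and $B$.

### 3.1 Lower Bound for the Hamming Kernel

*Proof of Theorem 1.* Choose powers of two $n\in[4R,8R)$ and $q\in(\frac1{8\tau},\frac1{4\tau}]$. Let $\theta=\gamma^2/4$, and set

$$g=1,\quad\kappa=\min\{n,q\},\quad m=\frac n\kappa,\quad r=\frac q\kappa,\quad b=\Big\lfloor\frac{\theta q}{n\epsilon^2}\Big\rfloor.$$

The quantity inside the floor is at least $\theta s/(64R)\ge\theta R/(64c^2)$. For small enough $c$, we therefore have

$$b=\Theta\Big(\frac sR\Big),\qquad\frac{10R}b\le\frac1{256},\qquad\frac{64}{\gamma^2}\le\lambda=\frac{nb}q\le\frac\theta{\epsilon^2}.$$

Encode the symbols of $E_q$ as distinct real numbers, so that Bob's points form a dataset in $\mathbb R^b$. Alice queries $z_1$ and $-z_1$, where negation is taken in $E_q$. Let $N_\pm$ be the number of pairs (data point, coordinate) that agree with $\pm z_1$. Then

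$$\mathrm{KDE}_X(\pm z_1)=\frac{N_\pm}{nb},\qquad F_1=N_+-N_-.$$

Each $N_\pm$ has distribution $\mathrm{Binomial}(bm,\frac1{2r})$, with mean $\lambda/2$. By Chebyshev's inequality, it lies in $[\lambda/4,3\lambda/4]$ except with probability $8/\lambda\le\gamma^2/8$. In that case the corresponding density is at least $1/(4q)\ge\tau$.

So, except with probability $\gamma^2/2$, both counts lie in this interval and both queries succeed. Alice then knows $F_1$ within $\frac32\epsilon\lambda\le\gamma\sqrt\lambda$. She inspects at most $2R\le n/2$ points, so Proposition 7, with $2R$ in place of $R$, gives

$$\frac{4A}b+\frac B{\kappa b}\ge\frac1{256}.$$

Since $\kappa\ge\frac{R}{8(1+\tau R)}$, simulation (a) yields $S\ge\kappa b/256=\Omega(s/(1+\tau R))$. Simulation (b) has $A=B=2Pw$, and yields $Pw\ge b/2560=\Omega(s/R)$. $\square$

## 4 The Data Structure

We keep $R$ random data points, called *anchors*. Each table records the bucket counts of a fresh sample, minus the bucket counts of the anchors. The buckets are merged with random signs into $O(1/\tau)$ counters. Algorithm 1 gives the details, and Appendix B proves Theorem 2.

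---

**Algorithm 1: Sampling with hashed corrections**

**Preprocessing:**

1. Let $L=\lceil100s/R\rceil$, and let $q$ be the power of two in $[1/\tau,2/\tau)$.
2. Sample anchors $c_1,\dots,c_R$ independently and uniformly from $X$.
3. For $j=1,\dots,L$:
   - Sample $h_j\sim H$, and a uniform, pairwise independent map $f_j$ from hash values to $E_q$. Let $\phi_j=f_j\circ h_j$.
   - Sample fresh points $x_{j,1},\dots,x_{j,R}$ independently and uniformly from $X$.
   - Store the nonzero entries of $v_j=\sum_{i=1}^R\big(\phi_j(x_{j,i})-\phi_j(c_i)\big)$.

**Query:** Given $y$, return

$$Z=\frac1R\sum_{i=1}^Rk(c_i,y)+\frac1{LR}\sum_{j=1}^L\langle v_j,\phi_j(y)\rangle.$$

---

### 4.1 The Laplacian and Exponential Kernels

Random Binning Features [RR07] have collision probability exactly $e^{-\|x-y\|_1}$ and can be evaluated in time $O(d)$.

For the Exponential kernel, Gorodissky and Wagner [GW26] give an exact LSH on a bounded cube, with evaluation time quadratic in $d$. Theorem 2 tolerates a small additive error, so we can use a faster family. It applies the Poisson repetition of [BIW19] to the hash of [DIIM04], and is analyzed in Appendix D.

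**Lemma 8.** *For $\delta\in(0,\frac12)$, there is a hash family on $\mathbb R^d$ whose collision probability is within $\delta$ of $e^{-\|x-y\|_2}$, with expected evaluation time $O(d\log^{3/2}(1/\delta))$.*

Take $R=\lceil\sqrt s\rceil$ in Theorem 2, and count one word per coordinate.

**Corollary 9.** *Laplacian KDE has a data structure with expected preprocessing time $O(d/(\tau\epsilon^2))$ and query time $O(d/(\epsilon\sqrt\tau))$. Its total space, including points and hash functions, is*

$$O\Big(\frac d{\epsilon\sqrt\tau}+\min\Big\{\frac1{\tau\epsilon^2},\frac1{\tau^{3/2}\epsilon}\Big\}\Big)$$

*words. For the Exponential kernel the same bounds hold in expectation, with $d$ replaced by $d\log^{3/2}(5/(\epsilon\tau))$.*

## A Proof of Proposition 7

We first show that high entropy forces large covariance.

**Lemma 10.** *Let $\xi$ be a random element of $E_r^N$ with deficiency $\Delta$. For every symmetric matrix $0\preceq G\preceq I$,*

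$$\operatorname{tr}(G\operatorname{Cov}\xi)\ge\frac{\operatorname{tr}G}{4r}-4\Delta.$$

*Proof.* Write $\xi=(\xi_1,\dots,\xi_N)$, and let $\mu_l=\mathbb E[\xi_l\mid\xi_{<l}]$. Let $\delta_l$ be the KL divergence of the law of $\xi_l$ given $\xi_{<l}$ from the uniform law on $E_r$. The chain rule gives $\sum_l\mathbb E\delta_l=\Delta$. The norm $\|\mu_l\|_1$ is at most the $\ell_1$ distance between these two laws. So Pinsker's inequality gives

$$\|\mu_l\|_2^2\le2\delta_l.\tag{2}$$

Let $G_l$ be the $l$th diagonal $r\times r$ block of $G$, and let $f(v)=v^\top G_lv$. On $E_r$, this function takes values in $[0,1]$ and has uniform average $\operatorname{tr}G_l/r$. The Donsker–Varadhan inequality gives

$$\mathbb E[f(\xi_l)\mid\xi_{<l}]+\delta_l\ \ge\ -\ln\mathbb E_{\rm unif}\,e^{-f}\ \ge\ \mathbb E_{\rm unif}(1-e^{-f})\ \ge\ \frac{\operatorname{tr}G_l}{2r}.\tag{3}$$

The blocks of $\zeta=\xi-\mu$ are martingale differences, so their cross terms vanish in expectation. By (2) and (3),

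$$\mathbb E\,\zeta^\top G\zeta=\sum_l\mathbb E\big[\xi_l^\top G_l\xi_l-\mu_l^\top G_l\mu_l\big]\ge\frac{\operatorname{tr}G}{2r}-3\Delta.$$

On the other hand, $\zeta=(\xi-\mathbb E\xi)-(\mu-\mathbb E\mu)$. Hence

$$\mathbb E\,\zeta^\top G\zeta\le2\operatorname{tr}(G\operatorname{Cov}\xi)+2\,\mathbb E\|\mu\|_2^2\le2\operatorname{tr}(G\operatorname{Cov}\xi)+4\Delta.$$

Comparing the two bounds proves the lemma. $\square$

We now prove the proposition. Let $n=g\kappa m$ and $t=gR\le n/2$.

**Reduction to squared error.** Write $[v]$ for the truncation of $v$ to the interval $[-\sqrt{\lambda/\gamma},\sqrt{\lambda/\gamma}]$, and let $\hat F_a=[\tilde F_a]$. The hypothesis and the bound $\mathbb EF_a^4\le4\lambda^2$ give

$$\mathbb E(\hat F_a-[F_a])^2\le\gamma^2\lambda+4\gamma\lambda,\qquad\mathbb E([F_a]-F_a)^2\le\frac\gamma\lambda\,\mathbb EF_a^4\le4\gamma\lambda.$$

Thus $\mathbb E(\hat F_a-F_a)^2\le18\gamma\lambda<\lambda/128$. Fix the random bits so that the resulting deterministic protocol satisfies

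$$\frac1{g\lambda}\sum_a\mathbb E(\hat F_a-F_a)^2\le\frac1{128}.\tag{4}$$

By adding inspections at the end, we may assume that Alice always inspects exactly $t$ distinct points.

**Hiding a random subset.** After the protocol ends, let $U$ be a uniformly random subset of the positions that Alice did not inspect. Then $\mathbb E|U|=(n-t)/2\ge n/4$. Let $W=(\pi,U,\chi)$ consist of the transcript $\pi$, the set $U$, and the values $\chi$ of all points outside $U$. For any such triple, define two sets:

- $\mathcal A_W$ contains the inputs $z$ on which Alice, given Bob's bits from $\pi$ and point values from $\chi$, sends her bits as in $\pi$ and never inspects a point of $U$.
- $\mathcal B_W$ contains the values $X_U$ for which Bob, holding $(X_U,\chi)$ and given Alice's bits from $\pi$, sends his bits as in $\pi$.

By induction on the steps of the protocol, the run on $(z,X_U,\chi)$ has transcript $\pi$ and avoids $U$ exactly when $(z,X_U)\in\mathcal A_W\times\mathcal B_W$. In that case, $U$ is selected with probability $2^{t-n}$.

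Hence, conditioned on $W$, the variables $z$ and $X_U$ are independent and uniform on these two sets. If $\alpha_W$ and $\beta_W$ are the densities of the sets, then

$$\Pr[W]=2^{t-n}\,\Pr[X_{[n]\setminus U}=\chi]\,\alpha_W\beta_W,$$

where the probability on the right is under the input distribution, with $U$ fixed.

Each input of Bob is consistent with at most $2^A$ transcripts, so $\sum_\pi\beta_W\le2^A$ for fixed $U,\chi$. Likewise $\sum_\pi\alpha_W\le2^B$. Summing over $\chi$ and the $2^n$ sets $U$ gives $\mathbb E[1/\alpha_W]\le2^{A+t}$ and $\mathbb E[1/\beta_W]\le2^{B+t}$. By Jensen's inequality,

$$\mathbb E\ln\frac1{\alpha_W}\le A+t,\qquad\mathbb E\ln\frac1{\beta_W}\le B+t.\tag{5}$$

**The remaining variance.** Condition on $W$, and fix a cluster $a$. Suppose $n_a$ of its points lie in $U$. Identify each $E^{(u)}$ with $E_r$, and concatenate these points into $\xi\in E_r^{bn_a}$. Let $\Delta_a$ and $\Delta_a'$ be the conditional deficiencies of $\xi$ and $z_a$. Then

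$$\sum_a\Delta_a\le\ln\frac1{\beta_W},\qquad\sum_a\Delta_a'\le\ln\frac1{\alpha_W}.\tag{6}$$

The sum of these $n_a$ points in $\mathbb R^{qb}$ is $J\xi$, where $J$ is a $0/1$ matrix with one $1$ in each column and at most $m$ in each row. The matrix $D=JJ^\top/m$ is diagonal, with $0\preceq D\preceq I$ and $\operatorname{tr}D=rbn_a/m$. Put $\Sigma=\frac rm\operatorname{Cov}(J\xi)$.

Given $W$, both $\hat F_a$ and $F_a-\langle J\xi,z_a\rangle$ are functions of $z$, while $\xi$ is independent of $z$. Therefore

$$\mathbb E[(\hat F_a-F_a)^2\mid W]\ge\frac mr\,\mathbb E[z_a^\top\Sigma z_a\mid W].\tag{7}$$

Let $Q$ be the orthogonal projection onto the eigenspaces of $\Sigma$ with eigenvalue below $1$. Let $G=Q\Sigma+I-Q$, so that $0\preceq G\preceq I$ and $G\preceq\Sigma$. Apply Lemma 10 to $\xi$ with the matrix $J^\top QJ/m\preceq I$. This gives

$$\operatorname{tr}(Q\Sigma)\ge\tfrac14\operatorname{tr}(QD)-4r\Delta_a.$$

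Since $\operatorname{tr}(I-Q)\ge\operatorname{tr}((I-Q)D)\ge0$, it follows that $\operatorname{tr}G\ge\frac14\operatorname{tr}D-4r\Delta_a$.

Now apply Lemma 10 to $z_a\in E_q^b$ with the matrix $G$:

$$\mathbb E[z_a^\top\Sigma z_a\mid W]\ \ge\ \operatorname{tr}(G\operatorname{Cov}z_a)\ \ge\ \frac{\operatorname{tr}G}{4q}-4\Delta_a'\ \ge\ \frac{bn_a}{16\kappa m}-\frac{\Delta_a}\kappa-4\Delta_a'.$$

Substitute this into (7), and recall that $m/r=\lambda/b$. Sum over $a$ and average over $W$. By (5) and (6),

$$\frac1{g\lambda}\sum_a\mathbb E(\hat F_a-F_a)^2\ \ge\ \frac{\mathbb E|U|}{16n}-\frac{B+t}{g\kappa b}-\frac{4(A+t)}{gb}\ \ge\ \frac1{64}-\frac{4A}{gb}-\frac B{g\kappa b}-\frac{5R}b.$$

Together with (4), this proves (1). $\square$

## B Proof of Theorem 2

Fix $y$ with $\mu=\mathrm{KDE}_X(y)\ge\tau$, and let $\delta=\epsilon\tau/5$. Write $p(x)$ for the probability that $x$ collides with $y$, and let $\psi_j(x)=\langle\phi_j(x),\phi_j(y)\rangle$.

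If $h_j(x)=h_j(y)$, then $\psi_j(x)=1$. Otherwise, over the choice of $f_j$, it has mean $0$ and second moment $1/q$. Hence

$$\mathbb E\psi_j(x)=p(x),\qquad\mathbb E\psi_j(x)^2\le k(x,y)+\delta+\tau.$$

The last bound averages to at most $3\mu$ over $x\in X$. Define $\rho(x)=k(x,y)-\frac1L\sum_j\psi_j(x)$. For each fixed $x$, the variables $\psi_j(x)$ are independent. So $\mathbb E\rho(x)^2$ averages to at most $\delta^2+3\mu/L$ over $x\in X$.

The estimator can be written as

$$Z=\frac1R\sum_i\rho(c_i)+\frac1{LR}\sum_{j,i}\psi_j(x_{j,i}).$$

Conditioned on $\phi_1,\dots,\phi_L$, all these terms are independent, and $Z$ has mean exactly $\mu$. Bounding each conditional variance by a second moment gives

$$\mathbb E(Z-\mu)^2\le\frac1R\Big(\delta^2+\frac{3\mu}L\Big)+\frac{3\mu}{LR}\le\frac{\epsilon^2\tau^2}{25}+\frac{6\epsilon^2\tau\mu}{100}\le\frac{\epsilon^2\mu^2}{10}.$$

By Chebyshev's inequality, the query succeeds with probability at least $0.9$. This analysis holds for any number of anchors.

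**Preprocessing time:** We compute $2LR=O(s)$ hashes, where evaluating $f_j$ is included in $T_H$. Each $v_j$ is stored in a static dictionary, which has linear size, expected linear construction time and constant lookup time [FKS84].

**Space usage:** Each $v_j$ has at most $\min\{2R,q\}$ nonzero entries, all integers of magnitude at most $2R$. The tables take $O(L\min\{R,1/\tau\})=O(s/(1+\tau R))$ words. Pointers to the anchors fit in the same bound, because $R(1+\tau R)=O(s)$.

**Query time:** A query makes $R$ kernel evaluations, $L$ hash evaluations and $L$ lookups. $\square$

## C Proofs of Theorems 3 and 4

Both proofs use the game with $\kappa=r=1$, so all vectors lie in $\{\pm1\}^b$.

*Proof of Theorem 3.* Let $\theta=(\gamma/36)^2$, and set

$$g=\Big\lfloor\frac1{3\tau}\Big\rfloor,\qquad m=2R,\qquad b=\Big\lfloor\frac\theta{m\epsilon^2}\Big\rfloor.$$

For small $c$ we have $b=\Theta(1/(\epsilon^2R))$, $1\le\lambda=mb\le\theta/\epsilon^2$, and $m/b\le8c^2/\theta$.

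Map a vector $v$ of cluster $a$ to $(a\ln(g/\epsilon),\,\nu v)\in\mathbb R^{b+1}$. Here $\nu=1/(2b)$ for the Laplacian kernel, and $\nu=1/(2\sqrt b)$ for the Exponential kernel. Let $X$ be the image of Bob's points, and let $y_a$ be the image of $z_a$.

The kernel between $y_a$ and the $i$th point of its cluster is $\varphi(t_i)$, where $t_i=\langle x_{a,1,i},z_a\rangle/b$. For the two kernels, respectively,

$$\varphi(t)=e^{-(1-t)/2}\qquad\text{or}\qquad\varphi(t)=e^{-\sqrt{(1-t)/2}}.$$

In both cases $\varphi\in[1/e,1]$ on $[-1,1]$, and $\varphi'(0)\ge1/6$. Since $\varphi$ is bounded and is smooth near $0$, there is an absolute constant $C$ with $|\varphi(t)-\varphi(0)-\varphi'(0)t|\le Ct^2$ on $[-1,1]$.

Points of other clusters have kernel value at most $\epsilon/g$. Thus

$$0\le g\,\mathrm{KDE}_X(y_a)-\frac1m\sum_i\varphi(t_i)\le\epsilon,$$

and $\mathrm{KDE}_X(y_a)\ge1/(eg)\ge\tau$. If the answer $Z_a$ to query $y_a$ is correct, then $gZ_a$ is within $3\epsilon$ of $\frac1m\sum_i\varphi(t_i)$.

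We have $\frac1m\sum_it_i=F_a/\lambda$ and $\mathbb Et_i^2=1/b$. By Markov's inequality, $\frac1m\sum_it_i^2\le2/(\gamma^2b)$ except with probability $\gamma^2/2$. Alice outputs $\tilde F_a=\lambda(gZ_a-\varphi(0))/\varphi'(0)$. Except with probability $\gamma^2$,

$$\frac{|\tilde F_a-F_a|}{\sqrt\lambda}\le18\epsilon\sqrt\lambda+\frac{12C}{\gamma^2}\sqrt{\frac mb}\le\gamma,$$

provided $c$ is small enough. We may also assume $5R/b\le1/256$.

Proposition 7 with simulation (a) now gives $S\ge gb/256=\Omega(s/R)$. Simulation (b) has $A=B=gPw$, and gives $Pw\ge b/1280$. $\square$

*Proof of Theorem 4.* Let $\eta=(1-M^{-2})/2=\Theta(M-1)$. Set $g=\lfloor1/(4\tau)\rfloor$, $m=1$ and $b=\lambda=\lfloor\gamma^2\eta^2/\epsilon^2\rfloor$, which is at least $1$ for small $c$. On $\mathbb R\times\mathbb R^b$ define

$$k\big((a,x),(a',y)\big)=\mathbf 1[a=a']\cdot\big(1-\eta+\eta\operatorname{clip}\langle x,y\rangle\big),$$

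where clip truncates to $[-1,1]$. When $a=a'$, the value lies in $[M^{-2},1]$. So the hash $h(a,x)=a$ shows that $k$ is $(\frac12,M)$-LSHable.

Bob splits his vector $x_a=x_{a,1,1}$ into the $b$ data points $(a,(x_a)_le_l)$, for $l\in[b]$. Then

$$g\,\mathrm{KDE}_X\big((a,z_a)\big)=1-\eta+\eta F_a/b\in[\tfrac14,1].$$

The density is at least $\tau$, and a correct answer determines $F_a$ within $\epsilon b/\eta\le\gamma\sqrt b$.

We apply Proposition 7 with no inspections. To read a data point, Alice sends its position and Bob returns its sign. Simulating all accesses by communication, with one extra bit to indicate the type of access, gives $A\le2gw(P+R)$ and $B\le gw(P+R)$. Hence $9w(P+R)\ge b/128$.

Alternatively, Bob first sends the whole index. Then $A\le gRw$ and $B\le S+gR$, so $5Rw+S/g\ge b/128$. Both claims follow. $\square$

## D Exponential Kernel LSH

*Proof of Lemma 8.* Let $t_0=\ln(2/\delta)$ and $\omega=2t_0^{3/2}$. Concatenate $\mathrm{Poisson}(\omega\sqrt{\pi/2})$ independent hashes of the form $x\mapsto\lfloor(\langle v,x\rangle+u)/\omega\rfloor$, where $v$ is a standard Gaussian vector and $u$ is uniform in $[0,\omega)$.

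One such hash separates points at distance $t$ with probability $\mathbb E\min\{1,t|N|/\omega\}$, where $N$ is a standard normal variable. The concatenation therefore has collision probability

$$p(t)=\exp\big(-\sqrt{\pi/2}\;\mathbb E\min\{\omega,t|N|\}\big)=e^{-t+\vartheta(t)},$$

where $0\le\vartheta(t)=\sqrt{\pi/2}\;\mathbb E(t|N|-\omega)_+\le te^{-\omega^2/(2t^2)}$.

For $t\le t_0$, we get $0\le p(t)-e^{-t}\le\vartheta(t)\le t_0e^{-2t_0}\le\delta/2$. For $t>t_0$, monotonicity of $p$ gives $0\le p(t)-e^{-t}\le p(t_0)\le\delta$. The expected evaluation time is $O(d\omega)$. $\square$

## E Smaller Overhead for the Laplacian Kernel

**Proposition 11.** *For $1\le R\le1/\epsilon^2$, the Laplacian kernel has an index that reads $R$ points and has overhead $(s/\sqrt R)\cdot\mathrm{polylog}(ns)$ bits. A query may probe all of this overhead.*

*Proof.* Run Algorithm 1 with $n_0=\lceil\sqrt R/\tau\rceil$ anchors. Its tables and pointers take $O(s/(\tau n_0)+n_0)=O(s/\sqrt R)$ words. Let $\mu=\mathrm{KDE}_X(y)\ge\tau$ and $k_i=k(c_i,y)$. It remains to estimate $\frac1{n_0}\sum_ik_i$ within $\epsilon\mu$ while reading only $R$ anchors. By Markov's inequality, $\sum_ik_i\le20n_0\mu$ with probability at least $0.95$. Condition on such a choice of anchors.

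Let $D=\lceil\ln(1/\tau)\rceil$. A *sketch* of an anchor consists of $D$ groups of $D$ independent hash values at bandwidth $D$. Each value collides with that of $y$ with probability $p=k_i^{1/D}$. Let $\hat k_i$ be the product, over the groups, of the fraction of collisions. Then $\mathbb E\hat k_i=k_i$, and

$$\mathbb E\hat k_i^2\le\Big(p^2+\frac pD\Big)^D\le k_i\max\{p,1/e\}^D\Big(1+\frac eD\Big)^D\le16k_i(k_i+\tau).$$

By median of means, $O(\log(2s))$ sketches per anchor estimate all the values $k_i+\tau$ within a factor of $2$, with probability $0.99$. Read the $R$ anchors with the largest estimates, or all anchors if $R\ge n_0$. Every unread anchor then satisfies

$$k_i+\tau\le\frac4R\sum_j(k_j+\tau)\le\frac{84n_0\mu}R.$$

Estimate each unread $k_i$ by averaging $\ell$ further sketches, chosen independently for each anchor. The resulting estimate of $\frac1{n_0}\sum_ik_i$ is unbiased, with variance $O(\mu^2/(\ell R))$. So $\ell=O(1/(\epsilon^2R))$ gives error at most $\epsilon\mu$ with probability $0.95$.

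We store $O(n_0(\ell+\log(2s))D^2)$ hash values, and $n_0\ell=O(s/\sqrt R)$. Replacing each value by an $O(\log(2s))$-bit fingerprint preserves all comparisons with probability $0.99$. Overall, the error is at most $2\epsilon\mu$ with probability greater than $2/3$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. $\square$
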